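# A Short Proof of the Guarantee for Disagreement-Based Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, least squares can multiply the misspecification error of a function class by the density ratio between the test and training distributions. Amortila, Cao, and Krishnamurthy (2024) introduced *disagreement-based regression* and proved that it avoids this amplification while converging at a fast rate. We give a simpler proof of their main theorem, for the same estimator and under the same assumptions. A deterministic inequality bounds the exponentiated error of the estimator by a sum with one term per function in the class, and a calculation with a single sample shows that each term has mean at most one. The proof needs no population objective, variance bound, or Bernstein inequality, and it gives a slightly stronger conclusion.

## 1 Introduction

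A predictor is often evaluated on inputs whose distribution differs from the one it was trained on. When the regression function stays the same, this is called *covariate shift*. If the function class contains the regression function and the density ratio is bounded, such a shift costs only a factor in the sample size.

Misspecification makes matters worse. Suppose the class only contains a function within $\varepsilon_\infty$ of the regression function at every point, and the density ratio is at most $C_\infty$. Amortila et al. (2024) showed that least squares can have test error close to $C_\infty\varepsilon_\infty^2$, even with unlimited data. Their remedy, disagreement-based regression (DBR), compares two predictors only where their values are far apart. Their main theorem bounds the contribution of the large errors of DBR by $O(\log(|\mathcal F|/\delta)/n)$, so its limiting test error is $O(\varepsilon_\infty^2)$ for every finite $C_\infty$. This paper is about the proof of that theorem.

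### 1.1 Contributions

The original proof, which is the only earlier one we know of, works with a population version of the DBR objective. It shows that this objective is non-negative and controls the variance of its empirical version, applies Bernstein's inequality, and converts the result into an error bound. We bound the error directly, with the following results.

1. We prove the main theorem of Amortila et al. (2024), including its constant, in two short steps (Section 3). The only tools are Markov's inequality and Hoeffding's lemma, whose two-line proof we include.
2. As by-products, the same steps give a fast rate at thresholds between $2\varepsilon_\infty$ and $3\varepsilon_\infty$, and a time-uniform bound for adaptively collected data. The main proof uses neither result.

Bounding an estimator through exponential moments is a classical method, which we credit in Section 5. Our contribution is the one-sample inequality (8) for the filtered loss, and the observation that, together with the definition of the estimator, it suffices.

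## 2 Misspecified regression under covariate shift

We use the setting of Amortila et al. (2024) and refer to their results by the numbering of the arXiv version. The data $(x_i,y_i)_{i=1}^n$ are i.i.d. from a distribution $\mathcal D_{\rm train}$ on $\mathcal X\times\mathbb R$, with regression function $f^\star(x):=\mathbb E_{\rm train}[y\mid x]$. The learner has a finite class $\mathcal F$ of measurable functions from $\mathcal X$ to $\mathbb R$. The symbols $\mathbb E_{\rm train}$ and $\mathbb P_{\rm train}$ refer to one fresh draw $(x,y)$, and $\mathbb E$ refers to the dataset.

**Assumption 2.1 ($L_\infty$-misspecification).** Some $\bar f\in\mathcal F$ satisfies $|\bar f(x)-f^\star(x)|\le\varepsilon_\infty$ for all $x$.

**Assumption 2.2 (Boundedness).** Every $f\in\mathcal F$ takes values in $[-1,1]$, and $|y|\le1$ almost surely.

The main theorem needs only these two assumptions. Its consequence for covariate shift needs a third.

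**Assumption 2.3 (Covariate shift).** The distribution $\mathcal D_{\rm test}$ also has regression function $f^\star$, and its covariate marginal has density at most $C_\infty$ with respect to that of $\mathcal D_{\rm train}$.

We write $R_{\rm test}(f):=\mathbb E_{\rm test}[(f(x)-f^\star(x))^2]$.

### 2.1 Main result: An exponential moment bound for DBR

Given a threshold $\tau$, define the filtered loss difference and its sum over the data:

$$
\ell_{f,g}(x,y):=\mathbf 1\{|f(x)-g(x)|\ge\tau\}\,\big\{(f(x)-y)^2-(g(x)-y)^2\big\},
\qquad
S(f,g):=\sum_{i=1}^n\ell_{f,g}(x_i,y_i).
$$

The DBR estimator is

$$
\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \max_{g\in\mathcal F}S(f,g),
\tag{1}
$$

with ties broken by any measurable rule. We measure a predictor by its large errors:

$$
r_f(x):=\mathbf 1\{|f(x)-f^\star(x)|\ge\tau+\varepsilon_\infty\}\,(f(x)-f^\star(x))^2,
\qquad
\Delta(f):=\mathbb E_{\rm train}[r_f(x)].
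$$

**Theorem 2.1 (Guarantee for DBR).** *Suppose Assumptions 2.1 and 2.2 hold and $\tau\ge3\varepsilon_\infty$. Then*

$$
\mathbb E\,e^{n\Delta(\hat f)/40}\le|\mathcal F|.
\tag{2}
$$

*Hence, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Delta(\hat f)\le\frac{40\log(|\mathcal F|/\delta)}{n}.
\tag{3}
$$

*On this event,*

$$
\mathbb E_{\rm train}\Big[\mathbf 1\{|\hat f(x)-f^\star(x)|\ge\tau+\varepsilon_\infty\}\big\{(\hat f(x)-f^\star(x))^2-\varepsilon_\infty^2\big\}\Big]
\le\frac{160\log(2|\mathcal F|/\delta)}{3n},
\tag{4}
$$

*and, if $\tau>0$,*

$$
\mathbb P_{\rm train}\big[|\hat f(x)-f^\star(x)|\ge\tau+\varepsilon_\infty\big]
\le\frac{160\log(2|\mathcal F|/\delta)}{3n(\tau^2+2\tau\varepsilon_\infty)}.
\tag{5}
$$

Inequalities (4) and (5) are exactly the conclusions of Theorem 2.1 of Amortila et al. (2024). Inequality (3) is slightly stronger, since its constant is smaller and it does not subtract $\varepsilon_\infty^2$.

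**Corollary 2.1 (Test error).** *If Assumption 2.3 also holds, then on the event (3),*

$$
R_{\rm test}(\hat f)\le(\tau+\varepsilon_\infty)^2+\frac{40\,C_\infty\log(|\mathcal F|/\delta)}{n}.
$$

The one-line proof is in Appendix A. Taking $\tau=3\varepsilon_\infty$ recovers their Corollary 2.1, with approximation factor $16$ in place of $17$. Taking $\varepsilon_\infty=0$ and $\tau=O(\sqrt{\log(|\mathcal F|/\delta)/n})$ recovers their well-specified rate.

**The range of the labels.** The proof of Lemma 3.2 of Amortila et al. (2024) bounds $(f(x)+\bar f(x)-2y)^2$ by $4$. This holds for values in $[0,1]$, but on the assumed range $[-1,1]$ the general bound is $16$. Only constants are affected, and Theorem 2.1 confirms their stated constant on the whole range.

#### 2.1.1 An extension

Changing one parameter in the proof allows smaller thresholds, as shown in Appendix A.

**Proposition 2.1 (Smaller thresholds).** *Suppose Assumptions 2.1 and 2.2 hold, $\kappa\in(2,3]$, and $\tau\ge\kappa\varepsilon_\infty$. Then (2), (3), and Corollary 2.1 hold with $40/(\kappa-2)$ in place of $40$.*

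For example, $\tau=2.16\,\varepsilon_\infty$ gives $R_{\rm test}(\hat f)\le10\varepsilon_\infty^2+250\,C_\infty\log(|\mathcal F|/\delta)/n$. Proposition A.1 of Amortila et al. (2024) reaches the factor $10$ with a statistical term of order $n^{-1/2}$.

## 3 Proof of Theorem 2.1

We use Hoeffding's lemma (Hoeffding, 1963): a random variable $Y\in[-1,1]$ satisfies

$$
\psi(t):=\log\mathbb E\,e^{t(Y-\mathbb EY)}\le t^2/2\qquad\text{for all }t\in\mathbb R.
\tag{6}
$$

Indeed, $\psi(0)=\psi'(0)=0$, and $\psi''(t)$ is the variance of $Y$ under its law reweighted in proportion to $e^{tY}$. This variance is at most $1$ because $Y^2\le1$.

For each $f\in\mathcal F$, let

$$
M_f:=\exp\Big(\frac{n\Delta(f)}{20}-\frac{S(f,\bar f)}{6}\Big).
$$

**Step 1: A deterministic inequality.** Let $g\in\mathcal F$ maximize $S(\bar f,\cdot)$. By (1) and the antisymmetry of $S$,

$$
S(\hat f,\bar f)\le\max_{h\in\mathcal F}S(\hat f,h)\le S(\bar f,g)=-S(g,\bar f).
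$$

Since $\Delta(g)\ge0$, this gives $M_{\hat f}M_g\ge e^{n\Delta(\hat f)/20}$. So, for every dataset,

$$
e^{n\Delta(\hat f)/40}\le\max\{M_{\hat f},M_g\}\le\sum_{f\in\mathcal F}M_f.
\tag{7}
$$

**Step 2: Each $M_f$ has mean at most one.** Fix $f\in\mathcal F$. We claim that

$$
\log\mathbb E_{\rm train}\big[e^{-\ell_{f,\bar f}(x,y)/6}\,\big|\,x\big]\le-\frac{r_f(x)}{16}.
\tag{8}
$$

Put $a:=f(x)-f^\star(x)$ and $b:=\bar f(x)-f^\star(x)$, so that $|b|\le\varepsilon_\infty$. If $|a-b|<\tau$, then $|a|<\tau+\varepsilon_\infty$ and both sides of (8) vanish.

Otherwise $\ell_{f,\bar f}(x,y)=a^2-b^2-2(a-b)(y-f^\star(x))$. By (6) with $t=(a-b)/3$, the left side of (8) is at most

$$
\frac{b^2-a^2}{6}+\frac{(a-b)^2}{18}=-\frac q9,
\qquad\text{where } q:=a^2+ab-2b^2.
$$

Here $|a|\ge\tau-\varepsilon_\infty\ge2|b|$, so $q\ge(1-\frac12-\frac12)a^2=0$. This proves (8) when $r_f(x)=0$. When $r_f(x)>0$, we have $|a|\ge\tau+\varepsilon_\infty\ge4|b|$, so $q\ge(1-\frac14-\frac18)a^2\ge\frac9{16}r_f(x)$. This proves the claim.

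Now $0\le r_f(x)\le4$ almost surely, and $e^{-r/16}\le\frac{16}{16+r}\le1-\frac r{20}$ for $r\in[0,4]$. Exponentiating (8) and averaging over $x$ therefore gives

$$
\mathbb E_{\rm train}\big[e^{-\ell_{f,\bar f}(x,y)/6}\big]\le1-\frac{\Delta(f)}{20}\le e^{-\Delta(f)/20}.
$$

The $n$ samples are independent, so $\mathbb E M_f\le1$.

**Conclusion.** Taking expectations in (7) gives (2), and Markov's inequality gives (3). The left side of (4) is at most $\Delta(\hat f)$, and $40\le160/3$, so (4) follows. Where the indicator in (4) equals one, the factor multiplying it is at least $\tau^2+2\tau\varepsilon_\infty$, which gives (5). $\qquad\blacksquare$

## 4 Application to adaptively collected data

For online reinforcement learning, Amortila et al. (2024) invoke a martingale version of their theorem, pointing to Freedman's inequality and omitting the details. In Section 3, independence enters only in the last sentence of Step 2, so a martingale version needs no new estimate.

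Let $(x_i,y_i)_{i\ge1}$ be adapted to a filtration $(\mathcal H_i)_{i\ge0}$, and let $\mu_i$ be the conditional law of $x_i$ given $\mathcal H_{i-1}$. Let $\hat f_n$ be the estimator (1) computed from the first $n$ samples.

**Proposition 4.1 (Adaptive data).** *Suppose $|y_i|\le1$ and $\mathbb E[y_i\mid\mathcal H_{i-1},x_i]=f^\star(x_i)$ almost surely for all $i$. Suppose $\mathcal F$ satisfies Assumptions 2.1 and 2.2, $\tau\ge3\varepsilon_\infty$, and $\delta\in(0,1)$. Then, with probability at least $1-\delta$,*

$$
\sum_{i=1}^n\int r_{\hat f_n}\,d\mu_i\le40\log(|\mathcal F|/\delta)\qquad\text{for all }n\ge1.
$$

The proof is in Appendix B.

## 5 Related work

**The original analysis.** The estimator and the guarantees (4) and (5) are due to Amortila et al. (2024). We keep two ideas from their proof. The first is that, on the disagreement region, the error of $f$ is at least twice that of $\bar f$. The second is to compare the objective values of $\hat f$ and $\bar f$ using antisymmetry. The sum in (7) plays the role of their union bound.

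The rest of their argument concerns the population objective $\mathcal L(f;\bar f):=\mathbb E_{\rm train}[\ell_{f,\bar f}]$ and has five parts:

1. a non-negativity lemma for $\mathcal L(f;\bar f)$;
2. a bound on the variance of $\ell_{f,\bar f}$ by a multiple of $\mathcal L(f;\bar f)$;
3. Bernstein's inequality, followed by AM–GM to absorb the square-root term;
4. two uses of the resulting concentration lemma, to pass from the population objective to the empirical one and back;
5. a conversion from $\mathcal L(\hat f;\bar f)$ to the error in (4).

Our proof never forms $\mathcal L$, and the single estimate (8) takes over the work of these parts. The saving comes from integrating out the label first. Given $x$, the loss difference is affine in $y$, so Hoeffding's lemma removes the noise and leaves the quadratic form $q$. This form can be compared with the target $r_f$ directly. The multiplier $1/6$ is the largest for which the resulting form is non-negative whenever $|a|\ge2|b|$.

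**Exponential moments and fast rates.** Bounding an exponential of an estimator's error by a sum over the class is a standard device in information-theoretic analyses of estimation (Barron and Cover, 1991; Zhang, 2006). Mehta and Williamson (2014) and van Erven et al. (2015) derive fast rates for empirical risk minimization from the *central condition*, which requires $\mathbb Ee^{-\eta Z}\le1$ for every excess loss $Z$. Inequality (8) says that the filtered losses satisfy such a condition with $\eta=1/6$, with slack proportional to the error of interest. Paying for a noise term with a negative quadratic is also the idea behind offset Rademacher complexity (Liang et al., 2015).

**Estimators built from pairwise comparisons.** Minimizing the worst case of an antisymmetric statistic, and analyzing the minimizer against a good element of the model, is familiar from $\rho$-estimation (Baraud et al., 2017). Li et al. (2025) use exponential moments to analyze a min–max betting loss in well-specified regression. Li, Han, and Jun (2026) prove $L_1$ oracle inequalities under misspecification for a sign-based min–max estimator of Baraud and Maillard. These works treat other estimators and other error criteria.

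## 6 Discussion

The guarantee for DBR follows from the antisymmetry of its objective and one inequality about a single sample. The labels enter Step 2 only through (6), so the proof also covers unbounded labels, provided $|f^\star|\le1$ and the noise satisfies (6) conditionally on $x$.

Two questions raised by Amortila et al. (2024) are not settled here. Proposition 2.1 gives a $1/n$ rate for every approximation factor above $9$, but it does not identify the best possible factor. Our proof also says nothing about computing the estimator efficiently.

## A Proofs for Section 2

**Proof of Corollary 2.1.** Pointwise, $(f-f^\star)^2\le(\tau+\varepsilon_\infty)^2+r_f$ and $r_f\ge0$. Hence $R_{\rm test}(f)\le(\tau+\varepsilon_\infty)^2+C_\infty\Delta(f)$ for every $f\in\mathcal F$. Now apply (3). $\qquad\blacksquare$

**Proof of Proposition 2.1.** Set $\lambda:=(\kappa-2)/(2\kappa)$. In Section 3, replace the multiplier $1/6$ by $\lambda$, and multiply $r_f$ and $\Delta$ by $\kappa-2$. Since $(\kappa-2)r_f\in[0,4]$, only (8) needs to be checked again.

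The case $|a-b|<\tau$ is unchanged. Otherwise, (6) with $t=2\lambda(a-b)$ gives

$$
\log\mathbb E_{\rm train}\big[e^{-\lambda\ell_{f,\bar f}(x,y)}\,\big|\,x\big]
\le\lambda(b^2-a^2)+2\lambda^2(a-b)^2=-\frac{\kappa-2}{\kappa^2}\,q_\kappa,
$$

where

$$
q_\kappa:=(a-b)\big(a+(\kappa-1)b\big)=a^2+(\kappa-2)ab-(\kappa-1)b^2.
$$

We have $|a|\ge\tau-\varepsilon_\infty\ge(\kappa-1)|b|\ge|b|$. The two factors of $q_\kappa$ therefore cannot have opposite signs, so $q_\kappa\ge0$. If $r_f(x)>0$, then $|a|\ge(\kappa+1)|b|$, and

$$
q_\kappa\ge\Big(1-\frac{\kappa-2}{\kappa+1}-\frac{\kappa-1}{(\kappa+1)^2}\Big)a^2
\ge\Big(1-\frac14-\frac18\Big)a^2\ge\frac9{16}\,r_f(x).
$$

The middle inequality uses $\kappa\le3$ and $(\kappa+1)^2-8(\kappa-1)=(\kappa-3)^2\ge0$. Since $\kappa^2\le9$, the conditional log-moment is at most $-(\kappa-2)r_f(x)/16$, as required. $\qquad\blacksquare$

## B Proof for Section 4

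We use Ville's inequality (Ville, 1939): a non-negative supermartingale $(Y_n)_{n\ge0}$ satisfies $\mathbb P[\exists n:Y_n\ge u]\le\mathbb E[Y_0]/u$ for every $u>0$.

**Proof of Proposition 4.1.** For $f\in\mathcal F$ and $n\ge0$, let

$$
M_{f,n}:=\exp\Big(\frac1{20}\sum_{i=1}^n\int r_f\,d\mu_i-\frac16\sum_{i=1}^n\ell_{f,\bar f}(x_i,y_i)\Big).
$$

Step 2, applied conditionally on $\mathcal H_{n-1}$, gives $\mathbb E[M_{f,n}\mid\mathcal H_{n-1}]\le M_{f,n-1}$. Thus $Y_n:=\sum_{f\in\mathcal F}M_{f,n}$ is a non-negative supermartingale with $Y_0=|\mathcal F|$. Step 1 gives, for every $n\ge1$,

$$
\exp\Big(\frac1{40}\sum_{i=1}^n\int r_{\hat f_n}\,d\mu_i\Big)\le Y_n.
$$

Ville's inequality with $u=|\mathcal F|/\delta$ completes the proof. $\qquad\blacksquare$
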